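\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\vep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[Size of the damping region]{On the size of the damping region for higher-order KdV-type equations on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of the circle must be damped for the mass-preserving feedback $-GG^*u$ to stabilize the KdV-type equation of order $2j+1\ge5$ uniformly and robustly. If the damping region has measure larger than $\pi$, then at each fixed mean the closed loop is exponentially input-to-state stable in $L^2$, with constants independent of the data. If its closure has measure smaller than $\frac{6j-5}{6j-1}\pi$, then disturbances of size $\exp(-cR^{1/(2j)})$ sustain steady states of arbitrarily large size $R$. Hence half of the circle is the best threshold valid for all orders. For the Kawahara equation ($j=2$) and a closure of measure smaller than $5\pi/6$, no disturbance is needed: some solutions of size $R$ stay almost stationary up to time $\exp(cR^{1/4})$, so the decay is not uniform. The negative results rest on a construction, for every $j\ge2$, of solitary waves with arbitrarily many densely packed humps.
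\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
Let $\T=\R/2\pi\Z$ and $j\ge2$. We study real solutions of
\begin{equation}\label{eq:main}
\partial_tu+(-1)^{j+1}\partial_x^{2j+1}u+u\partial_xu=-GG^*u+f,\qquad u(0)=u_0,\qquad x\in\T.
\end{equation}
For $j=2$ the left-hand side is the Kawahara equation with pure fifth-order dispersion, a model for long capillary-gravity waves at the critical Bond number. The operator $G$ is that of Russell and Zhang \cite{RZ},
\[
Gh=g\Big(h-\int_\T gh\,dx\Big),\qquad g\in C^\infty(\T),\quad g\ge0,\quad\int_\T g\,dx=1 .
\]
It is self-adjoint and acts in the damping region $\omega=\{g>0\}$. The term $f$ is a disturbance with zero spatial mean. The mean $[u]=\frac1{2\pi}\int_\T u\,dx$ is therefore conserved.

\subsection{Problems under consideration}
Write $\|\cdot\|$ for the $L^2$ norm. Our starting point is the following theorem of Capistrano-Filho, Kwak and Vielma Leal.

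\begin{theorem}[{\cite[Theorem 1.4]{CKV}}, with $s=0$]\label{thm:CKV}
For each $\mu\in\R$ there are $\gamma>0$ and a nondecreasing function $\alpha$ such that the solutions of \eqref{eq:main} with $f=0$ and $[u_0]=\mu$ satisfy
\begin{equation}\label{eq:CKV}
\|u(t)-\mu\|\le\alpha(\|u_0-\mu\|)\,e^{-\gamma t}\|u_0-\mu\|,\qquad t\ge0 .
\end{equation}
\end{theorem}

This holds however small $\omega$ is. We ask whether the size of $\omega$ matters for two stronger properties.

\medskip\noindent\textbf{Question $\mathcal A$.} \emph{For which $\omega$ can $\alpha$ be taken constant?}

\medskip\noindent\textbf{Question $\mathcal B$.} \emph{For which $\omega$ does every solution end up close to its mean when $f$ is small?}

\subsection{Review of the results in the literature}
For the KdV equation, the feedback $-GG^*u$ was shown to be locally stabilizing in \cite{RZ}, and \eqref{eq:CKV} was proved by Laurent, Rosier and Zhang \cite{LRZ}. The Kawahara case is due to Zhao and Zhang \cite{ZZ}. The global results use compactness and give no information on $\alpha$. In \cite[Remark 1.5(ii)]{LRZ} it is suggested that $\alpha$ is unbounded for KdV. We know of no proof of unboundedness at any order, and the role of the measure $|\omega|$ does not seem to have been considered. When the damping is a positive multiple of $u$, both questions are settled by the energy identity; see \cite{AKS} for that forced Kawahara equation.

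Our examples are built from solitary waves, that is, decaying solutions of
\begin{equation}\label{eq:sw}
(-1)^j\Phi^{(2j)}+\Phi-\tfrac12\Phi^2=0\qquad\text{on }\R .
\end{equation}
For $j=2$, homoclinic and multi-bump solutions have been studied in depth \cite{AT,BCT,BS}; see also \cite{PT} for shooting methods and \cite{PS} for well-separated pulses. The waves closest to ours were computed numerically, for $j=2$, by Sprenger and Hoefer \cite{SH}. We need an existence proof at every order, with a lower bound on the mass per unit length that well-separated pulses do not satisfy.

\subsection{Notation and main results}
A subscript $0$, as in $L^2_0$, indicates zero mean. The first result answers both questions when more than half of the circle is damped. Estimate \eqref{eq:ISS} is exponential input-to-state stability in the sense of \cite{Sontag}.

\begin{theorem}\label{thm:pos}
Let $j\ge2$, $\mu\in\R$ and $|\omega|>\pi$. There are $C,c>0$ such that, for all $u_0\in L^2(\T)$ with $[u_0]=\mu$ and all $f\in L^\infty(\R_+;L^2_0(\T))$,
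\begin{equation}\label{eq:ISS}
\|u(t)-\mu\|\le Ce^{-ct}\|u_0-\mu\|+C\|f\|_{L^\infty(\R_+;L^2)},\qquad t\ge0 .
\end{equation}
\end{theorem}

A condition on the size of $\omega$ is necessary. Set $\rho_2=\frac{12}7$ and $\rho_j=\frac{12j-2}{6j+3}$ for $j\ge3$. Let $\theta_j=2\pi(1-1/\rho_j)$, so that
\[
\theta_2=\frac{5\pi}6,\qquad\theta_j=\frac{6j-5}{6j-1}\,\pi\quad(j\ge3).
\]

\begin{theorem}\label{thm:steady}
Let $j\ge2$, $\mu\in\R$ and $|\overline\omega|<\theta_j$. For every large $R$ there are $u_R,f_R\in C^\infty(\T)$, with $[u_R]=\mu$, $[f_R]=0$ and $Gu_R=0$, such that $u_R$ is a stationary solution of \eqref{eq:main} with $f=f_R$, and
\[
R\le\|u_R-\mu\|\le CR,\qquad\|f_R\|_{H^s}\le C_s\exp\big(-cR^{1/(2j)}\big)\quad(s\ge0).
\]
The constants $C,C_s,c>0$ do not depend on $R$.
\end{theorem}

Thus no ball absorbs all solutions for all sufficiently small disturbances. Since $\theta_j\to\pi$, the number $\pi$ in Theorem \ref{thm:pos} cannot be replaced by a smaller number independent of $j$. For the Kawahara equation, Question $\mathcal A$ also has a negative answer on small regions.

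\begin{theorem}\label{thm:meta}
Let $j=2$, $\mu\in\R$ and $|\overline\omega|<5\pi/6$. There is $c>0$ such that, for every large $R$, equation \eqref{eq:main} with $f=0$ has a solution $u\in C(\R_+;H^5(\T))$ of mean $\mu$ with
\[
\|u(t)-u_R\|\le\exp(-cR^{1/4})\qquad\text{for }0\le t\le\exp(cR^{1/4}).
\]
Consequently, if \eqref{eq:CKV} holds with some $\gamma>0$, then $\alpha(R)\ge\exp(\exp(c'R^{1/4}))$ for some $c'>0$ and all large $R$.
\end{theorem}

Both negative results come from the following family of solitary waves.

\begin{theorem}\label{thm:sw}
Let $j\ge2$. There are positive constants $\delta,\nu,C,C_i$, independent of $n$, with the following property. For every $n\ge1$ there exist $\ell\in[n/C,Cn]$ and a smooth solution $\Phi$ of \eqref{eq:sw}, even about $x=\ell$, such that, with $J=[0,2\ell]$:
\begin{enumerate}
\item $\Phi(0)=1$, $\delta\le\Phi\le3$ on $J$, and $\Phi$ has exactly $n$ local maxima in $J$;
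\item $|\Phi^{(i)}(x)|\le C_ie^{-\nu\operatorname{dist}(x,J)}$ for all $i\ge0$ and $x\in\R$;
\item $\int_\R\Phi\,dx\ge\rho_j|J|-C$.
\end{enumerate}
\end{theorem}

\subsection{Heuristic of the article}
The feedback vanishes on functions that are constant in $\omega$. A solitary wave of speed $c$ on the background $-c$ is at rest, so it is hardly damped if it sits outside $\omega$. The obstacle is the prescribed mean. To compensate for the background, $\Phi$ needs mass per unit length at least $2\pi/(2\pi-|\omega|)$. The identity $\int\Phi^2=2\int\Phi$ limits this density to about $2$, which corresponds to $|\omega|=\pi$. Theorem \ref{thm:sw} shows that this limit is approached as $j\to\infty$.

We borrow three ideas:
\begin{enumerate}
\item counting sign changes in two-term and cyclic differential equations \cite{Elias,MPS};
\item the classical identity for the first moment of KdV solutions, used with weights in \cite{MP};
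\item optimal truncation of an analytic iteration near a slow manifold \cite{Nei,MacKay}.
\end{enumerate}
The main new steps are a maximum principle for partial energies (Lemma \ref{lem:max}), the density bound it implies, and a nondegeneracy estimate that is polynomial in $n$ (Proposition \ref{prop:nondeg}).

\subsection{Structure of the paper}
Section \ref{sec:pre} contains preliminaries, and Section \ref{sec:sw} constructs the solitary waves. Theorems \ref{thm:pos}, \ref{thm:steady} and \ref{thm:meta} are proved in Sections \ref{sec:pos}, \ref{sec:steady} and \ref{sec:meta}. Section \ref{sec:end} states what remains open. Constants $C,c>0$ may change from line to line and never depend on $n$.

\section{Preliminaries}\label{sec:pre}

\subsection{Well-posedness}
We use the standard Cauchy theory in Bourgain spaces; see \cite[Lemmas 2.2 and 3.1, Appendix B]{CKV} and \cite{LRZ}. For $u_0\in L^2$ and $f\in L^2_{loc}(\R_+;L^2_0)$, problem \eqref{eq:main} has a unique global solution in that class, and
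\begin{equation}\label{eq:energy}
\frac d{dt}\|u-\mu\|^2=-2\|Gu\|^2+2(f,u-\mu),\qquad\mu=[u_0].
\end{equation}
At fixed $\mu$ and $T$, the map $(u_0,f)\mapsto u\in C([0,T];L^2)$ is Lipschitz on bounded subsets of $L^2\times L^2(0,T;L^2_0)$. When $f=0$, $H^s$ regularity persists.

\subsection{Counting sign changes}
Let $\varsigma=\pm1$, and let $a$ be bounded and positive almost everywhere. Let $z\not\equiv0$ solve $z^{(2j)}=\varsigma az$ on an interval. Define the \emph{entries} $z_i=z^{(i)}$ for $0\le i<2j$, and extend them to $i\in\Z$ by $z_{i+2j}=\varsigma z_i$. Then $z_i'$ equals $z_{i+1}$ or $az_{i+1}$.

At any point $x$ some entry is nonzero. Let $r\ge0$ be minimal with $z_{i+r}(x)\ne0$. Then $z_i$ has the sign of $z_{i+r}(x)$ just to the right of $x$, and that of $(-1)^rz_{i+r}(x)$ just to the left. Denote by $N(x+)$ and $N(x-)$ the resulting numbers of sign changes in $(z_0,\dots,z_{2j})$. They depend only on $\varsigma$ and the entries at $x$, so they also make sense at endpoints. Note that $(-1)^N=\varsigma$.

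Call $x$ \emph{regular} if $z_{i-1}(x)z_{i+1}(x)<0$ whenever $z_i(x)=0$. The \emph{odd entries} are $z_1,z_3,\dots,z_{2j-1}$. We say they \emph{alternate} if consecutive ones have negative product.

\begin{lemma}\label{lem:N}
\begin{enumerate}
\item $N(x-)\ge N(x+)$, with equality if and only if $x$ is regular. In particular, $N$ is nonincreasing.
\item If all odd entries vanish at $x$, then $N(x-)\ge j$, and equality implies that $x$ is regular.
\item If $\varsigma=(-1)^j$ and the odd entries alternate at $x$, then $N(x\pm)\ge j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $N$ counts the indices $i$ modulo $2j$ with $z_iz_{i+1}<0$. Consider a maximal block of $r\ge1$ entries vanishing at $x$. Let $s=1$ if its two neighbors have opposite signs, and $s=0$ otherwise. On the right of $x$ the block contributes $s$. On the left it contributes whichever of $r,r+1$ has the parity of $s$. The second number is larger unless $r=s=1$. This proves (1).

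Each vanishing $z_i$ gives a sign change between $z_i$ and $z_{i+1}$ on the left of $x$. Hence $N(x-)\ge j$ in (2). If there are no further changes, the even entries are nonzero and alternate, so $x$ is regular. In (3) there are at least $j-1$ changes, and $N\equiv j\pmod2$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $a\in L^\infty(-\infty,0)$ be positive almost everywhere and bounded away from zero near $-\infty$. Let $\mathcal D_a$ be the space of $y\in H^{2j}(-\infty,0)$ with $(-1)^jy^{(2j)}+ay=0$. Then $y\mapsto(y(0),\dots,y^{(j-1)}(0))$ is an isomorphism from $\mathcal D_a$ onto $\R^j$, and every nonzero $y\in\mathcal D_a$ has $N\le j-1$.
\end{lemma}

\begin{proof}
The form $\int(y^{(j)})^2+ay^2$ is coercive on $H^j(-\infty,0)$. The elements of $\mathcal D_a$ are its minimizers with prescribed Dirichlet data at $0$, which gives the isomorphism.

Let $y^L$ be the minimizer with the same data among functions vanishing on $(-\infty,-L]$. Its first $j$ entries vanish at $-L$, so $N(-L+)\le j$. Since $\varsigma=(-1)^{j+1}$, parity gives $N\le j-1$ on $(-L,0)$. As $L\to\infty$, $y^L\to y$ in $H^j$, and hence locally in $C^{2j-1}$ by the equation. The bound passes to the limit at each point where no entry of $y$ vanishes.
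\end{proof}

\section{Dense solitary waves: Proof of Theorem \ref{thm:sw}}\label{sec:sw}

Put $F(s)=\frac12s^2-\frac16s^3$, so that \eqref{eq:sw} reads $(-1)^{j+1}\Phi^{(2j)}=F'(\Phi)$. Note that $F(1)=\frac13$, $F(2)=\frac23$ and $F'(2-s)=F'(s)$. We regard \eqref{eq:sw} as a linear equation for $\Phi$ on $x<0$, and for $\Phi-2$ on $x>0$.

\subsection{A linear matching problem}
Fix $0<\vep<\frac12$ and let
\[
\mathcal K=\{a\in L^\infty(\R):\vep\le a\le2\}.
\]
This set is convex, and it is compact and metrizable in the weak-$*$ topology. For $a\in\mathcal K$ and $y\in\mathcal D_a$, let $v$ solve
\[
(-1)^jv^{(2j)}=av\ \text{ on }[0,\infty),\qquad v(0)=-y(0),\qquad v^{(i)}(0)=y^{(i)}(0)\quad(1\le i<2j).
\]
For fixed Dirichlet data, $y$ is bounded in $H^{2j}$ and $v$ is locally bounded in $H^{2j}$, uniformly in $a$. By compactness and uniqueness, both depend continuously on $a\in\mathcal K$ in $C^{2j-1}_{loc}$.

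\begin{lemma}\label{lem:junction}
Let $y\ne0$. Then $N_v(0+)\le j$. If equality holds, then $y(0)y'(0)>0$ and $N_y(x\pm)=j-1$ for all $x\le0$.
\end{lemma}

\begin{proof}
Suppose $y(0)\ne0$. The sequences $(y_0,\dots,y_{2j})$ and $(v_0,\dots,v_{2j})$ at $0$ differ only in the sign of the first entry. Hence $N_v(0+)=N_y(0+)\pm1\le j$. Equality forces $N_y(0+)=j-1$ and $y_0y_1>0$ at $0+$. By Lemmas \ref{lem:N} and \ref{lem:tail}, $N_y$ is then constant and $0$ is regular for $y$. If $y'(0)=0$, regularity would give $y_0y_1<0$ at $0+$. So $y(0)y'(0)>0$.

Suppose $y(0)=0$, and let $r<2j$ be the last index with $y_r(0)\ne0$. At $0+$, the two sequences have equal signs up to index $r$ and opposite signs afterwards. Again $N_v(0+)=N_y(0+)\pm1$. If $N_y(0+)=j-1$, then $0$ is regular for $y$. Thus $r=2j-1$ and $y_{2j-1}y_{2j}<0$ at $0+$, so the minus sign holds. Otherwise $N_y(0+)\le j-3$. In both cases $N_v(0+)\le j-2$.
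\end{proof}

By Lemmas \ref{lem:N}(2) and \ref{lem:tail}, the odd entries of a nonzero $y$ cannot all vanish at $0$. Together with Lemmas \ref{lem:N} and \ref{lem:junction}, this gives:
\begin{equation}\label{eq:excl}
\parbox{0.82\linewidth}{\emph{If $y\ne0$ and $y(0)=0$, there is no point of $[0,\infty)$ at which the odd entries of $v$ all vanish or alternate.}}
\end{equation}

\begin{lemma}\label{lem:ell}
For each $n\ge1$ there are $\ell>0$ and $y\in\mathcal D_a$, depending continuously on $a\in\mathcal K$, with the following properties. One has $y(0)=1$ and $y'(0)>0$. The odd entries of $v$ vanish at $\ell$, and $v'$ has exactly $n$ zeros in $(0,\ell]$. Every $x\le0$ is regular for $y$, with $N_y=j-1$, and every $x\in(0,\ell]$ is regular for $v$.
\end{lemma}

\begin{proof}
For $\ell\ge0$, impose on $y\in\mathcal D_a$ the $j$ linear conditions
\[
y(0)=1,\qquad v^{(2k+1)}(\ell)=(-1)^kv'(\ell)\quad(1\le k<j).
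\]
By \eqref{eq:excl} they have a unique solution $(y^\ell,v^\ell)$, which is continuous in $(\ell,a)$. The odd entries of $v^\ell$ vanish or alternate at $\ell$, and for $\ell=0$ they must alternate. Therefore $N_{v^\ell}=j$ at $0+$ and on $(0,\ell)$, and the equality case of Lemma \ref{lem:junction} applies. All points of $(0,\ell)$ are regular, and so is $\ell$ when $(v^\ell)'(\ell)=0$.

It follows that $(v^\ell)'-\mathrm i(v^\ell)''$ does not vanish on $[0,\ell]$. Take its continuous argument, starting in $(-\pi/2,\pi/2)$ at $x=0$, and let $\vartheta(\ell)$ be the value at $x=\ell$. This is continuous in $(\ell,a)$. At a zero of $(v^\ell)'$ the argument has $x$-derivative $1$. So the number of these zeros in $(0,\ell]$ equals the number of $k\ge1$ with $(k-\frac12)\pi\le\vartheta(\ell)$.

We claim that $\vartheta$ crosses each of these levels strictly upward. Suppose it reaches one at $\ell_*$, and put $v^*=v^{\ell_*}$. By regularity, the odd entries of $v^*$ alternate at every $\ell\ne\ell_*$ close to $\ell_*$. If $(v^\ell)'(\ell)\,(v^*)'(\ell)\le0$, the odd entries of $v^*-v^\ell$ would also alternate at $\ell$, contrary to \eqref{eq:excl}. Hence $(v^\ell)'(\ell)$ has the sign of $(\ell-\ell_*)(v^*)''(\ell_*)$, which is the claim.

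Next, $\vartheta$ is unbounded above. Otherwise, normalize $y^\ell$ in $\mathcal D_a$ and let $\ell\to\infty$ along a subsequence. The limit $v\ne0$ has $N=j$ on $(0,\infty)$. The zeros of $v'$ are simple and persist under approximation, so there are finitely many. By Rolle's theorem, applied to $v_0,v_{-1},\dots$ in turn, every entry has a constant sign for large $x$. Since $0<N<2j$, some $i$ satisfies $v_{i-1}v_i<0<v_iv_{i+1}$ there. Then $|v_i|$ increases and $|v_{i-1}|'\le-\vep|v_i|$, which is impossible.

Thus $\vartheta(\ell)=(n-\frac12)\pi$ has exactly one solution. The strict crossing makes it continuous in $a$.
\end{proof}

\subsection{The truncated equation}
Let $\kappa(s)=\min\{2,\max\{\vep,s\}\}$. With $y,v$ from Lemma \ref{lem:ell}, put $Z_a=2-y$ on $x\le0$ and $Z_a=2+v$ on $x\ge0$. The map $a\mapsto\kappa(Z_a/2)$ is continuous from $\mathcal K$ into itself. By the Schauder--Tychonoff theorem it has a fixed point.

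For this $a$, set $\Phi=y$ on $x\le0$ and $\Phi=2+v$ on $[0,\ell]$, and reflect evenly about $\ell$. Define
\[
Z=\begin{cases}\Phi&\text{on }J=[0,2\ell],\\2-\Phi&\text{off }J,\end{cases}
\qquad F_\vep(s)=\frac13+\int_1^s\kappa(t/2)(2-t)\,dt,
\]
and $P=(-1)^{j+1}\Phi^{(2j-1)}$. Then $\Phi\in C^{2j}(\R)\cap H^{2j}(\R)$ and
\begin{equation}\label{eq:trunc}
P'=F_\vep'(Z).
\end{equation}
This is \eqref{eq:sw} as soon as $2\vep\le Z\le4$. The regularity in Lemma \ref{lem:ell} gives
\begin{equation}\label{eq:shape}
\begin{gathered}
\text{all zeros of }\Phi',\dots,\Phi^{(2j-1)}\text{ are simple},\\
(Z-2)Z''<0\text{ at every zero of }\Phi'.
\end{gathered}
\end{equation}
Since $\Phi'(0)>0$, the $2n-1$ critical points in $J$ consist of $n$ maxima above the level $2$ and $n-1$ minima below it.

\subsection{A maximum principle for partial energies}
For $1\le i\le j$, define
\[
T_i=(-1)^{i+j}\Phi^{(i)}\Phi^{(2j-i)},\qquad E_i=T_i+\dots+T_{j-1}+\tfrac12T_j .
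\]
In particular $T_1=\Phi'P$ and $E_j=\frac12(\Phi^{(j)})^2$. Differentiation gives a telescoping sum:
\begin{equation}\label{eq:Ei}
E_i'=(-1)^{i+j}\Phi^{(i)}\Phi^{(2j+1-i)} .
\end{equation}
All $E_i$ tend to zero at infinity. Integrating \eqref{eq:Ei} for $i=1$, with $Z=1$ at the ends of $J$, we get
\begin{equation}\label{eq:E1}
E_1=\tfrac23-F_\vep(Z)\quad\text{off }J,\qquad E_1=F_\vep(Z)\quad\text{on }J .
\end{equation}

\begin{lemma}\label{lem:max}
One has $0\le E_i\le\frac23$ on $\R$ for $1\le i\le j$.
\end{lemma}

\begin{proof}
Otherwise the maximum or the minimum of $E_i(x)$, over all $i$ and $x$, is a number $e\notin[0,\frac23]$ attained at some $x_0$. Let $I=\{i:E_i(x_0)=e\}$ and take $i\in I$. One of the two factors in \eqref{eq:Ei} vanishes at $x_0$.

If $\Phi^{(i)}(x_0)=0$, then $i<j$ because $e\ne0$. Also $T_i(x_0)=0$, so $i+1\in I$. If $\Phi^{(2j+1-i)}(x_0)=0$, then $i>1$, since $\Phi^{(2j)}=0$ means $Z=2$ and $E_1\in\{0,\frac23\}$. Also $T_{i-1}(x_0)=0$, so $i-1\in I$.

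Hence $I$ contains two consecutive indices $i,i+1$. Put $A=\Phi^{(i)}$ and $B=\Phi^{(2j-i)}$. At $x_0$ we have $AB=AB'=A'B=0$. By \eqref{eq:shape}, both $A$ and $B$ have a simple zero there. Now
\[
E_i'=(-1)^{i+j}AB',\qquad E_{i+1}'=-(-1)^{i+j}A'B
\]
change sign at $x_0$ in opposite directions. One of $E_i,E_{i+1}$ has a strict local maximum and the other a strict local minimum. This contradicts the extremality of $e$.
\end{proof}

Since $j\ge2$, we may apply the lemma to both $E_1$ and $E_2=E_1-\Phi'P$. By \eqref{eq:E1}, on $J$ and off $J$ alike,
\begin{equation}\label{eq:key}
F_\vep(Z)\ge0,\qquad Z'P\le F_\vep(Z).
\end{equation}
The function $F_\vep$ is negative on $(-\infty,0]$ and on $(3,\infty)$. Hence $0<Z\le3$ and $-1\le\Phi\le3$. By \eqref{eq:trunc} and interpolation, the derivatives of $\Phi$ up to order $2j$ are bounded independently of $n$ and $\vep$.

\begin{lemma}\label{lem:delta}
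There is $\delta>0$, depending only on $j$, such that $Z\ge\delta$.
\end{lemma}

\begin{proof}
Suppose $d=\inf Z<1$. Since $Z\to2$ at infinity, $d=Z(x_0)>0$ for some $x_0$. As $P$ is odd about $\ell$, we may assume $P(x_0)\ge0$. Let $x_1>x_0$ be the first point with $Z=1$. We have $Z>1$ in punctured neighborhoods of $0$ and $2\ell$, so neither point lies in $[x_0,x_1]$. By \eqref{eq:shape}, $Z$ increases strictly on this interval. On $(x_0,x_1]$ we thus have $F_\vep(Z)>0$, and \eqref{eq:key} gives
\[
\Big(\frac P{F_\vep(Z)}\Big)'=\frac{F_\vep'(Z)\,(F_\vep(Z)-Z'P)}{F_\vep(Z)^2}\ge0 .
\]
Therefore $P\le3P(x_1)F_\vep(Z)\le CZ^2$, because $F_\vep\le F$ on $[0,1]$. On the other hand, $P'\ge d/2$ and $Z(x_0+t)\le d+Ct^2$. So
\[
\tfrac12\,d\,t\le C(d+Ct^2)^2\qquad(0\le t\le x_1-x_0).
\]
If $\sqrt d\le x_1-x_0$, the choice $t=\sqrt d$ gives $d^{3/2}\le Cd^2$. Otherwise $1=Z(x_1)\le Cd$. Either way $d$ is bounded below.
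\end{proof}

Fix $\vep<\delta/2$. Then $\Phi$ solves \eqref{eq:sw}, it is smooth, and $E_1=F(\Phi)$ on $\R$. This proves item (1) of Theorem \ref{thm:sw}.

On $x<0$ we have $(-1)^j\Phi^{(2j)}+\frac12Z\Phi=0$ with $\delta\le Z\le3$. Test this equation against $e^{2\nu\eta}\Phi$, where $\eta$ is a bounded smooth approximation of $-x$ with uniformly bounded derivatives. The boundary terms are $O(1)$. The commutators are $O(\nu)\|e^{\nu\eta}\Phi\|_{H^j}^2$ and are absorbed for small $\nu$. Thus $\|e^{-\nu x}\Phi\|_{H^j(-\infty,0)}\le C$, and item (2) follows from the equation.

\subsection{Length and mass}
Write $\av\cdot$ for the average over $J$, and $\approx$ for equality up to $O(1/\ell)$. Put $\rho=\av\Phi$ and $D=\av{T_1}$. Integrating $(\psi(\Phi)P)'$ gives
\begin{equation}\label{eq:psi}
\av{\psi'(\Phi)T_1+\psi(\Phi)F'(\Phi)}\approx0\qquad\text{for each }\psi\in C^1[\delta,3].
\end{equation}
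The choices $\psi=1$ and $\psi(s)=s-2$ yield
\[
\av{\Phi^2}\approx2\rho,\qquad2D\approx\av{\Phi(\Phi-2)^2}\approx\av{\Phi^3}-4\rho .
\]
Integration by parts gives $\av{T_i}\approx D$ for all $i$. Averaging $E_1=F(\Phi)$, we find $(j-\frac12)D\approx\frac13(\rho-D)$, that is,
\begin{equation}\label{eq:D}
D\approx\frac{2\rho}{6j-1}.
\end{equation}

Now take $\psi(s)=\frac{3(s-2)^3}{s(3-s)}$ for $s\le2$, and $\psi(s)=0$ for $s\ge2$. For $0<s\le2$,
\[
\psi'(s)=\frac{3(s-2)^2(6+2s-s^2)}{s^2(3-s)^2}\ge0,\qquad(\psi F)'(s)=(s-2)^2(2s-1).
\]
The last expression is nonnegative for $s\ge2$. By \eqref{eq:key}, $T_1\le F(\Phi)$ on $J$. Hence \eqref{eq:psi} gives
\[
-C/\ell\le\av{(\Phi-2)^2(2\Phi-1)}\approx4D-4+2\rho .
\]
With \eqref{eq:D}, this is $\rho\ge\frac{12j-2}{6j+3}-C/\ell$.

For $j=2$ we can do better. The choice $\psi(s)=-1/s$ gives $\av{T_1/\Phi^2}\approx1-\rho/2$. Two integrations by parts give
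\[
\av{T_2/\Phi^2}\approx\av{T_1/\Phi^2}+2\av{(\Phi'/\Phi)^4}.
\]
Divide $F(\Phi)=T_1+\frac12T_2$ by $\Phi^2$ and average. We obtain $\frac12-\frac\rho6\ge\frac32(1-\frac\rho2)-C/\ell$, so $\rho\ge\frac{12}7-C/\ell$. The tails carry mass $O(1)$, and item (3) follows.

It remains to compare $\ell$ with $n$. First, $\ell\ge c$, since $\Phi$ rises from $1$ to above $2$ with bounded slope. Suppose a subinterval of $J$ of length $\eta$ contains $2j$ critical points. By Rolle's theorem each of $\Phi',\dots,\Phi^{(2j-1)}$ vanishes in it, so $E_1=O(\eta^2)$ there. It also contains a point with $\Phi=2$, where $E_1=\frac23$. Thus $\eta\ge c$, and $\ell\ge cn$. Conversely, \eqref{eq:D} and $\rho\ge\delta$ give
\[
c\ell-C\le\int_J\Phi'P\,dx\le C\int_J|\Phi'|\,dx\le Cn .
\]
The proof of Theorem \ref{thm:sw} is complete.\qed

\section{Uniform stability: Proof of Theorem \ref{thm:pos}}\label{sec:pos}

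Choose a compact set $S\subset\omega$ with nonempty interior and $|S|>\pi$. Let $\chi\ge0$ be smooth and supported in $S$, with $\int\chi=2\pi$. Let $\psi\in C^\infty(\T)$ satisfy $\psi'=1-\chi$.

For $v\in L^2_0$ put $b=\int gv$. Then $\|v-b\|_{L^2(S)}\le C\|Gv\|$. Moreover,
\[
\Big|\int_Sv\Big|=\Big|\int_\T\Big(1_S-\frac{|S|}{2\pi}\Big)v\Big|\le\Big(\frac{|S|(2\pi-|S|)}{2\pi}\Big)^{1/2}\|v\| .
\]
It follows that
\[
\|\chi^{1/2}v\|\le\sqrt{2\pi}\,|b|+C\|Gv\|\le\Big(\frac{2\pi-|S|}{|S|}\Big)^{1/2}\|v\|+C\|Gv\| .
\]
The coefficient of $\|v\|$ is less than $1$ because $|S|>\pi$. Hence $\int\psi'v^2\ge c\|v\|^2-C\|Gv\|^2$.

Let $v=u-\mu$ and $d=\|f\|_{L^\infty(\R_+;L^2)}$. Testing the equation against $\psi$ gives
\[
\frac d{dt}\int\psi v\ge\frac12\int\psi'v^2-C\|v\|-Cd .
\]
For large $A$, the function $\Lambda=A(1+\|v\|^2)-\int\psi v$ is comparable to $1+\|v\|^2$. By \eqref{eq:energy} and Young's inequality, $\Lambda'\le-c\Lambda+C(1+d^2)$. Therefore
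\begin{equation}\label{eq:absorb}
\|v(t)\|\le C_0\big(e^{-c_0t}\|v(0)\|+1+d\big).
\end{equation}
This proves \eqref{eq:ISS} if $d\ge1$. It also proves it for $0\le t<t_0:=c_0^{-1}\log_+\|v(0)\|$.

Let $d\le1$ and $t\ge t_0$, so that $\|v(t)\|\le3C_0$. Using Theorem \ref{thm:CKV}, fix $T$ with $\alpha(3C_0)e^{-\gamma T}\le\frac12$. Lipschitz dependence on $f$ gives $\|v(t+T)\|\le\frac12\|v(t)\|+Cd$. Iterating, and using \eqref{eq:energy} at intermediate times, we obtain
\[
\|v(t)\|\le Ce^{-c(t-t_0)}\|v(t_0)\|+Cd
\]
with $0<c\le c_0$. Finally $e^{ct_0}\|v(t_0)\|\le C\|v(0)\|$, whether or not $t_0=0$.\qed

\section{Large steady states: Proof of Theorem \ref{thm:steady}}\label{sec:steady}

The open set $\T\setminus\overline\omega$ has measure larger than $2\pi/\rho_j$. It therefore contains finitely many disjoint arcs $[x_k-r_3,x_k+r_3]$, $1\le k\le K$, with $Kr_3>\pi/\rho_j$. Fix
\[
\frac\pi{K\rho_j}<r_1<r_2<r_3,\qquad\chi\in C_c^\infty(-r_2,r_2),\quad\chi=1\text{ on }[-r_1,r_1].
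\]
Let $n$ be large, and translate the wave $\Phi$ of Theorem \ref{thm:sw} so that it is even. Put $m=\int\Phi$ and $\lambda_0=Km/2\pi$. Both are comparable to $n$, and integrating \eqref{eq:sw} gives $\int\Phi^2=2m$.

For $|\lambda-\lambda_0|\le1$, let $\T_\lambda=\R/2\pi\lambda\Z$; brackets now also denote means over $\T_\lambda$. Given $h$ on $\R$, define its $k$-th copy on $\T_\lambda$ by
\[
h^{[k]}(y)=\chi(y/\lambda-x_k)\,h(y-\lambda x_k).
\]
Set $\phi_k=\Phi^{[k]}$, $\phi=\sum_k\phi_k$ and $U_*=\phi-1$. By item (3) of Theorem \ref{thm:sw}, $\ell/\lambda\le\pi/(K\rho_j)+O(1/n)$. So $r_1\lambda-\ell\ge cn$, and by item (2) the errors caused by $\chi$ are $O(e^{-cn})$, together with all their derivatives. In particular,
\[
\lambda^{2j}[U_*]=\lambda^{2j-1}(\lambda_0-\lambda)+O(e^{-cn}).
\]
By the intermediate value theorem, we can fix $\lambda$ so that $\lambda^{2j}[U_*]=\mu$.

Under the scaling $u(t,x)=\lambda^{2j}U(\lambda^{2j+1}t,\lambda x)$, equation \eqref{eq:main} with $f=0$ becomes
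\begin{equation}\label{eq:scaled}
\partial_\tau U=\mathcal F(U):=\partial_y\big((-1)^j\partial_y^{2j}U-\tfrac12U^2\big)-\lambda^{-2j-1}\mathcal GU .
\end{equation}
Here $\mathcal G$ is $GG^*$ conjugated by the dilation. It is nonnegative, its $L^2$ operator norm is independent of $\lambda$, and its range has zero mean. It annihilates constants and all functions $h^{[k]}$. Thus $\mathcal GU_*=0$, and \eqref{eq:sw} gives
\begin{equation}\label{eq:res}
\|\mathcal F(U_*)\|_{H^s}\le C_se^{-cn}.
\end{equation}
Also $\|U_*\|^2=2\pi\lambda+O(e^{-cn})$, since $\int\Phi^2=2m$.

The function $\lambda^{2j}U_*(\lambda x)$ has mean $\mu$ and norm comparable to $n^{2j}$. It is a stationary solution of \eqref{eq:main} with $f(x)=-\lambda^{4j+1}\mathcal F(U_*)(\lambda x)$. Taking $n=\lceil CR^{1/(2j)}\rceil$ with $C$ large defines $u_R$ and $f_R$.\qed

\section{Metastability: Proof of Theorem \ref{thm:meta}}\label{sec:meta}

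From now on $j=2$ and $n$ is large. We do not know that $U_*$ is stable, and Gronwall's lemma with \eqref{eq:res} controls the solution only for $\tau\le cn$. This corresponds to $t=O(n^{-4})$. We shall instead build a slowly moving approximate solution whose residual is doubly exponentially small.

\subsection{Nondegeneracy of the solitary waves}

\begin{proposition}\label{prop:nondeg}
Let $L=\partial_x^4+1-\Phi$. For all $w\in H^4(\R)$,
\[
\min_{t\in\R}\|w-t\Phi'\|\le Cn^2\|Lw\| .
\]
\end{proposition}

\begin{proof}
We return to $J=[0,2\ell]$, and write $F,F',F''$ for these functions evaluated at $\Phi$. Then
\[
\Phi''''=-F',\qquad F=\tfrac12(\Phi'')^2-\Phi'\Phi''',\qquad L=\partial_x^4+F'' .
\]

\emph{Step 1. Three facts about $\Phi$.}

(a) \emph{$\Phi<1$ on $x<0$.} Otherwise there is a local maximum $x_0<0$ with $1\le\Phi(x_0)<2$. There $\Phi''=-\sqrt{2F}\le-\sqrt{2/3}$. Since $N=1$ on $x<0$, we have $\Phi'''\le0$ wherever $\Phi>0>\Phi'$. So to the right of $x_0$ the function decreases, with $\Phi''\le-\sqrt{2/3}$, until it vanishes at some $x'$. This happens before $0$ because $\Phi'(0)>0$. At $x'$ we have $(\Phi')^2\ge2\sqrt{2/3}>1$ and $\Phi'''\le0$. As $\Phi''''\le\frac32$ on $\R$, Taylor's formula gives
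\[
\Phi(x'+1)\le-1-\tfrac12\sqrt{2/3}+\tfrac1{16}<-1,
\]
a contradiction. By (a) and the uniform decay, $\int(w'')^2+(1-\Phi)w^2$ is coercive on $H^2(-\infty,0)$, uniformly in $n$.

(b) \emph{$F\ge c$ on $J$.} We must keep $\Phi$ away from $3$. Suppose a maximum $x_0$ has $\Phi(x_0)=3-\eta$ with $\eta\le\frac12$. Then $\Phi''(x_0)=O(\sqrt\eta)$ and $\Phi''''(x_0)\ge\frac12$, so
\[
3\ge\tfrac12\big(\Phi(x_0+t)+\Phi(x_0-t)\big)\ge3-\eta-C\sqrt\eta\,t^2+\tfrac1{48}t^4-Ct^6 .
\]
A small fixed $t$ gives $\eta\ge c$.

(c) \emph{$\int(\Phi')^2\ge c$ on every unit subinterval of $J$.} Since $L\Phi'=0$, this integral controls the squares of $\Phi',\Phi'',\Phi'''$ on the subinterval, and (b) applies. In particular, the first maximum $x_1$ in $J$ satisfies $x_1\le C$, because $\int_0^{x_1}(\Phi')^2\le C\int_0^{x_1}\Phi'\le C$.

\emph{Step 2. Reduction to a planar system.} Put $r=Lw$ and
\[
h=\Phi'w'''-\Phi''w''+\Phi'''w'+F'w,\qquad Y=-\Phi'w''+2\Phi''w'-3\Phi'''w .
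\]
Then $h'=\Phi'r$ and $Y'=4F'w-h$. In particular $|h|\le Cn^{1/2}\|r\|$. For $w=\Phi'$ one has $h=0$ and $Y=4F$. On $J$, set
\[
\xi=\frac Y{4F},\qquad w_i=w^{(i)}-\xi\Phi^{(i+1)}\quad(0\le i\le3).
\]
Then $\xi'=(F'/F)w_0-h/(4F)$, and
\[
-\Phi'w_2+2\Phi''w_1-3\Phi'''w_0=0,\qquad\Phi'w_3-\Phi''w_2+\Phi'''w_1+F'w_0=h .
\]
As a system for $(w_1,w_2)$, this has determinant $\pm\Delta$, where
\[
\Delta=2(\Phi'')^2-\Phi'\Phi'''=F+\tfrac32(\Phi'')^2\ge c .
\]
So $|w_1|+|w_2|\le C(|w_0|+|w_3|+|h|)$. Since $\partial_x\Delta=3\Phi''\Phi'''+\Phi'F'$, eliminating $w_2$ gives
\[
\Delta w_1=(\Phi')^2w_3+(\partial_x\Delta)w_0-\Phi'h .
\]
Moreover $w_0'=w_1-\xi'\Phi'$ and $w_3'=r-F''w_0+\xi'F'$. Therefore $V=Fw_0/\Delta$ and $X=w_3$ satisfy
\begin{equation}\label{eq:VX}
V'=AX+O(|h|),\qquad X'=BV+r+O(|h|),
\end{equation}
with bounded coefficients
\[
A=\frac{F(\Phi')^2}{\Delta^2}\ge c(\Phi')^2,\qquad
B=\Delta\,\frac{(F')^2-FF''}{F^2}=\Delta\Big(\frac2{\Phi^2}+\frac1{(3-\Phi)^2}\Big)\ge c .
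\]
Adding a multiple of $\Phi'$ to $w$ does not change $r,h,V,X$.

\emph{Step 3. The sign at the first maximum.} Let $z\in H^4(-\infty,x_1)$ solve $Lz=0$. We claim that its variables satisfy $VX\ge0$ at $x_1$. Here $h=0$, so $VX$ is nondecreasing on $[0,x_1]$ by \eqref{eq:VX}.

Subtracting a multiple of $\Phi'$, assume $z(0)=0$ and $z\ne0$. By (a) and Lemma \ref{lem:tail}, $N_z(0-)=1$, and this sign change lies between $z$ and $z'$. Thus $z'(0),z''(0),z'''(0)$ are nonzero and of one sign, say positive. On $(0,x_1]$ we have $z''''=(\Phi-1)z$ with $\Phi>1$, so $z,z',z'',z'''$ stay positive.

At the point of $(0,x_1)$ where $\Phi=2$, we get $X=z'''>0$. At $x_1$ we get $V=Fz/\Delta>0$. If $X(x_1)<0$, then $VX<0$ on all of $[0,x_1]$, and $X$ could not change sign. This proves the claim.

For general $w$, solve $L\tilde w=r$ on $(-\infty,0)$ with $\tilde w(0)=\tilde w'(0)=0$, and continue the solution up to $x_1$. By (a) and (c), $\|\tilde w\|_{H^4(-\infty,x_1)}\le C\|r\|$. Applying the claim to $w-\tilde w$ gives
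\[
VX\ge-C\|r\|\,(|V|+|X|+\|r\|)\qquad\text{at }x_1 .
\]
Reflection about $\ell$ preserves $V$ and reverses the sign of $X$. So $-VX$ obeys the same lower bound at $2\ell-x_1$.

\emph{Step 4. Conclusion.} Let $I=[x_1,2\ell-x_1]$, $Q=\|V\|_{L^2(I)}+\|X\|_{L^2(I)}$ and $\eta=n\|r\|$. Then $\|h\|_{L^2(I)}\le C\eta$, and \eqref{eq:VX} gives $\sup_I(|V|+|X|)\le C(Q+\eta)$. Integrating $(VX)'$ and using Step 3, we obtain
\[
\int_I(AX^2+BV^2)\le C\eta(Q+\eta).
\]
By (c) and Poincar\'e's inequality on unit intervals,
\[
\int_IX^2\le C\int_I\big(AX^2+(X')^2\big)\le C\int_I(AX^2+BV^2)+C\eta^2 .
\]
Hence $Q\le C\eta$.

Subtract a multiple of $\Phi'$ so that $\xi(x_1)=0$. Since $\|\xi'\|_{L^2(I)}\le C\eta$, we have $|\xi|\le Cn^{1/2}\eta$ on $I$. The same bound then holds for $w,w',w'',w'''$, so $\|w\|_{L^2(I)}\le Cn\eta$. Outside $I$, the equation on $[0,x_1]$, the coercivity in (a) and reflection bound the $L^2$ norm of $w$ by $Cn^{1/2}\eta$.
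\end{proof}

\subsection{The linearized closed loop}
We use the notation of Section \ref{sec:steady}. Let $L_\lambda=\partial_y^4+1-\phi$ and $\mathcal A=\partial_yL_\lambda-\lambda^{-5}\mathcal G$. Then
\begin{equation}\label{eq:expand}
\mathcal F(U_*+w)=\mathcal F(U_*)+\mathcal Aw-w\partial_yw .
\end{equation}
Differentiating the family $c\Phi(c^{1/4}y)$ at $c=1$ shows that $\Psi=\Phi+\frac14y\Phi'$ satisfies $L\Psi=-\Phi$. Define the mean-zero functions
\[
e_k=\phi_k',\qquad S_k=\Psi^{[k]}-[\Psi^{[k]}].
\]
For $a,b\in\mathbb C^K$ write $a\cdot e=\sum a_ke_k$ and $b\cdot S=\sum b_kS_k$. Since $\mathcal A1=-\sum e_k$, there is a bounded real $K\times K$ matrix $H$ with
\begin{equation}\label{eq:slow}
\|\mathcal A(a\cdot e+b\cdot S)-(Hb)\cdot e\|\le e^{-cn}(|a|+|b|).
\end{equation}

\begin{lemma}\label{lem:inverse}
There is a linear map $q\mapsto(\mathsf Vq,\mathsf aq,\mathsf bq)$ from $L^2_0(\T_\lambda)$ to $H^5_0(\T_\lambda)\times\R^K\times\R^K$, of norm at most $M=Cn^4$, such that
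\[
\mathcal A\mathsf Vq=q+(\mathsf aq)\cdot e+(\mathsf bq)\cdot S .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of the $e_k$. We first show that
\begin{equation}\label{eq:gap}
\|w\|\le Cn^2\|L_\lambda w\|\qquad\text{if }w\in H^4(\T_\lambda),\ \Pi w=0 .
\end{equation}
Let $\Omega$ be the set where $|y-\lambda x_k|>r_2\lambda$ for every $k$. Its distance from the support of $\phi$ is at least $cn$. We have $w=(\partial_y^4+1)^{-1}(L_\lambda w+\phi w)$, and the kernel of this inverse decays exponentially. So
\[
\|w\|_{H^4(\Omega)}\le C\|L_\lambda w\|+Ce^{-cn}\|w\| .
\]
Take $\zeta\in C_c^\infty(-r_3,r_3)$ equal to $1$ on $[-r_2,r_2]$, and regard $w^k(y)=\zeta(y/\lambda)w(y+\lambda x_k)$ as a function on $\R$. The commutator with $\partial_y^4$ involves only values of $w$ in $\Omega$. Hence $\|Lw^k\|$ obeys the same bound. Also $|(w^k,\Phi')|\le Ce^{-cn}\|w\|$. Applying Proposition \ref{prop:nondeg} to each $w^k$ and summing gives \eqref{eq:gap}.

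Since $\|\Pi L_\lambda\|\le Ce^{-cn}$, the self-adjoint operator $(1-\Pi)L_\lambda$ on $\ker\Pi$ is invertible, with inverse of norm at most $Cn^2$.

Next, $\int\Psi=\frac34m$ and $\int\Psi\Phi=\frac74m$. As $2\pi\lambda=Km+O(1)$,
\[
(S_k,\phi_l)=m\Big(\frac74\delta_{kl}-\frac3{4K}+o(1)\Big).
\]
The limiting matrix in parentheses has no eigenvalue below $1$. Given $q\in L^2_0$, we can therefore choose $b\in\R^K$ so that $q_1=q+b\cdot S$ is orthogonal to every $\phi_l$. From $\|\phi_l\|\le Cn^{1/2}$ and $\|S_k\|\le Cn^{3/2}$ we get $|b|\le Cn^{-1/2}\|q\|$ and $\|q_1\|\le Cn\|q\|$.

The mean-zero primitive $q_2$ of $q_1$ satisfies $\Pi q_2=0$ and $\|q_2\|_{H^1}\le Cn^2\|q\|$. Solve $(1-\Pi)L_\lambda w=q_2$ with $\Pi w=0$. Then $\|w\|_{H^5}\le Cn^4\|q\|$, and
\[
\mathcal A(w-[w])=q+\mathcal Rq+[w]\sum_ke_k+b\cdot S,\qquad\mathcal Rq=\partial_y\Pi L_\lambda w-\lambda^{-5}\mathcal Gw .
\]
The operator $\mathcal R$ maps $L^2_0$ into itself with norm at most $C/n$. Composing the construction with $(1+\mathcal R)^{-1}$ proves the lemma.
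\end{proof}

\subsection{Construction of the slow solution}
Let $\epsilon=e^{-cn}$, with $c$ so small that $\epsilon$ bounds $\|\mathcal F(U_*)\|$ and the constant in \eqref{eq:slow}. Put $T=\epsilon^{-1/10}$, and complexify all spaces. For a bounded holomorphic function $q(\tau)$ on the disc $|\tau|<\varrho\le2T$, with values in $L^2_0$, let $\|q\|_\varrho$ be its supremum norm. Define
\[
b(\tau)=\int_0^\tau\mathsf bq,\qquad a(\tau)=\int_0^\tau(\mathsf aq+Hb),\qquad w[q]=\mathsf Vq+a\cdot e+b\cdot S .
\]
Since $T$ exceeds every fixed power of $n$, on this disc we have
\begin{equation}\label{eq:wq}
\|w[q]\|_{H^5}+|a|+|b|\le T^3\|q\|_\varrho .
\end{equation}
By Lemma \ref{lem:inverse} and \eqref{eq:slow},
\[
\mathcal Aw[q]-\partial_\tau w[q]=q-\mathsf V\partial_\tau q+\mathcal Eq,\qquad\|\mathcal Eq\|_\varrho\le\epsilon T^3\|q\|_\varrho,
\]
with $\mathcal E$ linear. So \eqref{eq:expand} gives
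\begin{equation}\label{eq:defect}
\mathcal F(U_*+w[q])-\partial_\tau w[q]=q-\mathcal N(q),
\end{equation}
where $\mathcal N(q)=\mathsf V\partial_\tau q-\mathcal F(U_*)-\mathcal Eq+w[q]\,\partial_yw[q]$.

Suppose $\|q\|_\varrho,\|\tilde q\|_\varrho\le2\epsilon$. Cauchy's estimate and \eqref{eq:wq} give
\[
\|\mathcal N(q)-\mathcal N(\tilde q)\|_{\varrho-4M}\le\big(\tfrac14+C\epsilon T^6\big)\|q-\tilde q\|_\varrho\le\tfrac12\|q-\tilde q\|_\varrho .
\]
Set $q_0=0$ and $q_{i+1}=\mathcal N(q_i)$. By induction,
\[
\|q_{i+1}-q_i\|_{2T-4Mi}\le2^{-i}\epsilon\qquad\text{for }0\le i\le p:=\lfloor T/(4M)\rfloor .
\]
For $0\le\tau<T$, the function $\widetilde U=U_*+w[q_p]$ is real and has the mean of $U_*$. By \eqref{eq:wq} and \eqref{eq:defect},
\[
\|\widetilde U-U_*\|_{H^5}\le2\epsilon^{7/10},\qquad\|\partial_\tau\widetilde U-\mathcal F(\widetilde U)\|\le2^{-p}.
\]

Let $U$ solve \eqref{eq:scaled} with $U(0)=\widetilde U(0)\in H^5$, and put $z=U-\widetilde U$. Since $\mathcal G\ge0$,
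\[
\frac12\frac d{d\tau}\|z\|^2\le\frac12\|\partial_y\widetilde U\|_{L^\infty}\|z\|^2+2^{-p}\|z\| .
\]
The coefficient is bounded independently of $n$, so $\|z(\tau)\|\le e^{C\tau}2^{-p}$. This is at most $\epsilon$ for $0\le\tau\le cp$. Now $p\ge e^{cn}$, and undoing the scaling costs only powers of $n$. Therefore
\[
\|u(t)-u_R\|\le e^{-cn}\qquad\text{for }0\le t\le e^{cn},
\]
where $n$ is comparable to $R^{1/4}$. This is the first assertion.

Finally, apply \eqref{eq:CKV} to this solution at $t=\exp(cR^{1/4})$. We get $\alpha(CR)\ge\frac12\exp(\gamma\exp(cR^{1/4}))$ for all large $R$, which gives the second assertion.\qed

\section{Concluding remarks and open issues}\label{sec:end}

For the Kawahara equation, Questions $\mathcal A$ and $\mathcal B$ have positive answers if $|\omega|>\pi$ and negative answers if $|\overline\omega|<5\pi/6$. Neither condition involves the shape of $\omega$ or the profile of $g$. Our negative results say nothing about KdV itself, for which \eqref{eq:sw} has no multi-hump solitary waves.

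\subsection{The exact threshold}
For a fixed $j$, our results leave the range between $\theta_j$ and $\pi$ undecided.

\medskip\noindent\textbf{Problem $\mathcal A$.} What is the smallest constant that can replace $\pi$ in Theorem \ref{thm:pos} for a given $j$?

\subsection{Undisturbed solutions at higher order}
For $j\ge3$ and $|\overline\omega|<\theta_j$ we have disproved robustness, but not uniform decay with $f=0$. The missing ingredient is Proposition \ref{prop:nondeg}, whose reduction to a planar system is specific to fourth order.

\medskip\noindent\textbf{Problem $\mathcal B$.} Does Theorem \ref{thm:meta} extend to $j\ge3$ and $|\overline\omega|<\theta_j$, with $R^{1/(2j)}$ in place of $R^{1/4}$?

\end{document}
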